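# Stochastic Surveillance with Unknown Attack Duration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot patrols a connected undirected graph with $n$ nodes according to a Markov chain, and an omniscient intruder chooses where and when to start an attack lasting $\tau$ steps. In the Stackelberg game studied by Duan, Paccagnan and Bullo, the robot knows $\tau$. We ask by what factor its capture probability must drop when one chain has to serve for every $\tau$ at least as large as the diameter. On every tree, we construct a chain that is within a factor $152\sqrt n$ of the best Markov chain for all these durations simultaneously. Some trees force a factor $\Omega(\sqrt n/\log n)$. On complete graphs with self-loops, the best factor tends to $e/(e-1)$. On rings, it is $(27/16)^{n/4}$ up to factors polynomial in $n$. In the last two cases the plain random walk attains these rates. The guarantee on trees rests on an upper bound for reversible strategies that accounts for both the distance and the number of targets.

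**Index terms:** robotic surveillance, Markov chains, Stackelberg games, unknown attack duration, hitting times

## I. Introduction

*Problem description and motivation.* Duan, Paccagnan and Bullo [1] study a robot that commits to a Markov chain on a graph. An intruder who knows the chain and sees the robot then attacks one node for $\tau$ steps. The authors find an optimal chain on the star and, assuming a uniqueness conjecture, on the line. They also show that the uniform random walk on the complete graph achieves a fraction $1-1/e$ of the optimum.

None of these three chains depends on $\tau$. This is useful, because $\tau$ reflects the intruder's tools and skill, which the defender may not know. Does the property persist on other graphs, at least approximately? There is a reason for doubt. Against a short attack, a robot in a corridor cannot afford to enter side rooms often. Against a long attack, it should enter them much more often. We quantify this conflict.

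*Related work.* The intruder model comes from [2], [3]. The bound $\tau/n$ on the capture probability in [1] was extended in [4] to durations that depend on the node, with designs for complete, complete bipartite and star graphs. Strategies with memory are treated in [5], [6], perimeter patrols in [7], and trees with an attacker who cannot see the patroller in [8]. In all these works the durations are known to the defender.

In [9] the duration is random with a known law. In [10] and [11] the attacker chooses the duration, and the defender optimizes a single payoff built from the reward that the attacker accumulates. Our benchmark is different: one chain must compete with a separately optimized chain for each duration. We have not found this question in the literature. Nor do we know of an earlier approximation guarantee for the game of [1] on general trees, even when $\tau$ is known.

Several of our tools are classical. The Chebyshev expansion in Theorem 4 is Carne's method [12] for the long-range bounds of Varopoulos [13]. Pairing a flow on a tree with a second moment estimate follows Lyons [14]. The recursion in Appendix B is standard for walks in random environments [15].

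*Contributions.* We call the best factor achievable simultaneously for all durations the *price* of the graph; see Problem 1.

1. We prove an upper bound on the capture probability of reversible strategies. It applies to every strategy on a tree.
2. On every tree, we give an explicit strategy showing that the price is at most $152\sqrt n$. We exhibit trees of price $\Omega(\sqrt n/\log n)$.
3. We show that the price of the complete graph tends to $e/(e-1)$. The guarantee of [1] is thus asymptotically the best available to a Markov chain that ignores $\tau$.
4. We show that the price of the ring is $(27/16)^{n/4}$ up to polynomial factors.

No result here uses the conjecture of [1].

*Paper organization.* Sections II and III contain preliminaries and the problem formulation. Section IV gives the upper bound and treats complete graphs. Section V treats trees and rings. Two lemmas are proved in the appendices.

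*Notation.* Logarithms are natural, and $x^+=\max\{x,0\}$. We write $A\preceq B$, or $B\succeq A$, if $A\le n^{C}B$ for an absolute constant $C$.

## II. Preliminaries

### A. Markov chains and hitting times

Throughout, $\mathcal G$ is a connected undirected graph with $n\ge3$ nodes and diameter $D$. As in the examples of [1], a self-loop is available at every node. A *strategy* is a transition matrix $P=(p_{ij})$ supported on the edges and self-loops. For the chain $(X_t)$ started at $i$, let
$$T_{ij}=\min\{t\ge1: X_t=j\}.$$

An irreducible strategy has a unique stationary distribution $\pi$. It is *reversible* if $\pi_ip_{ij}=\pi_jp_{ji}$ for all $i,j$. Every irreducible strategy on a tree is reversible, because each edge is a cut.

### B. Simple random walk on the integers

Let $(S_t)$ be the simple symmetric random walk on $\mathbb Z$ with $S_0=0$. For $m\in\mathbb Z$, define
$$a_m(\tau)=2\,\mathbb E\,(S_{\tau+1}-m)^+ .$$
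We write $a_m$ when $\tau$ is understood. The next lemma is proved in Appendix A.

**Lemma 1 (Occupation times).** *Fix $\tau\ge0$.*

*(i) The sequence $a_m$ is nonincreasing, and $a_m>a_{m+2}\ge 0$ for $m\le\tau$. For $m\ge0$, we have $a_m=\sum_{t=0}^\tau\mathbb P(S_t=m)$.*

*(ii) For all $m,y\in\mathbb Z$, we have $a_{m+2y}\,a_{m-2y}\le a_m^2$. If $a_{m+2}>0$, then also $a_{m+2y}\le a_m(a_{m+2}/a_m)^y$.*

*(iii) For $m,x\ge0$,*
$$\sum_{\substack{t,u\ge0\\ t+u\le\tau}}\mathbb P(S_t=m)\,\mathbb P\Big(S_u=0,\ \min_{s\le u}S_s=-x\Big)=a_{m+2x}+a_{m+2x+2}.$$

## III. Problem formulation

### A. Intruder model

The intruder needs $\tau$ steps to finish an attack. It knows $P$, waits until the robot is at a node $i$ of its choice, and then attacks a node $j$ of its choice. Its best response is captured with probability
$$\mu_P(\tau)=\min_{i,j}\mathbb P(T_{ij}\le\tau).$$
A robot that knows $\tau$ obtains the *value* $\mathbb V(\tau)=\max_P\mu_P(\tau)$. The value is positive exactly when $\tau\ge D$. Reducible strategies have $\mu_P\equiv0$, so we consider only irreducible ones.

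### B. Surveillance model and the price

Our robot must choose $P$ without knowing $\tau$. The *loss* of $P$ is
$$\mathcal L(P)=\sup_{\tau\ge D}\frac{\mathbb V(\tau)}{\mu_P(\tau)} .$$

**Problem 1.** *Given $\mathcal G$, determine the price $\mathcal L^*(\mathcal G)=\inf_P\mathcal L(P)$, and find a strategy whose loss is close to it.*

By [1], the price of a star is $1$.

**Remark 2 (Range of durations).** In [1], $\tau$ is taken to be shorter than every closed walk that visits all nodes. Our theorems hold with or without this restriction. The upper bounds on the loss cover all $\tau\ge D$, and each lower bound uses only two durations, both in the restricted range.

The following reductions are essentially the dominance arguments and the upper bound of [1].

**Lemma 3 (Reductions).** *Let $P$ be irreducible.*

*(i) Deleting the self-loops and renormalizing the rows does not decrease $\mathbb P(T_{ij}\le\tau)$ for $i\ne j$.*

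*(ii) On a tree, the minimum defining $\mu_P(\tau)$ is attained at two distinct leaves.*

*(iii) For every node $j$, we have $\mu_P(\tau)\le\tau\pi_j$.*

*Proof.* For (i), erase the holding steps from each trajectory.

For (ii), first let $i\ne j$, and extend the path from $i$ to $j$ to a path between leaves $i'$ and $j'$. A trajectory from $i'$ to $j'$ visits $i$ and then $j$, so $T_{i'j'}$ stochastically dominates $T_{ij}$. Next, $\mathbb P(T_{jj}\le\tau)\ge\mathbb P(1+T_{kj}\le\tau)$ for some neighbor $k$ of $j$. Since $n\ge3$, the edge from $k$ to $j$ extends to a leaf-to-leaf path with at least two edges. The crossing time of that path dominates $1+T_{kj}$.

For (iii), start the chain from $\pi$ and use a union bound over the $\tau$ steps. ∎

## IV. An upper bound on the value and the price in complete graphs

### A. Upper bound for reversible strategies

A robot can favor one direction of travel, but only at the expense of the other. We therefore bound products of capture probabilities in opposite directions.

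**Theorem 4 (Many distant targets).** *Let $P$ be irreducible and reversible, and let $1\le k\le\tau$. If every node of a set $B$ is at distance at least $k$ from node $i$, then*
$$\sum_{j\in B}\mathbb P(T_{ij}\le\tau)\,\mathbb P(T_{ji}\le\tau)\le106\,a_k(\tau)^2 .$$

*Proof.* We first lengthen the time horizon slightly. We then express the visits within that horizon by a polynomial in $P$, and bound this polynomial pointwise.

*Extending the horizon.* Put
$$\rho=\frac{a_{k+2}}{a_k}\in[0,1),\qquad u=\Big\lfloor\frac{\rho}{(1-\rho)^2}\Big\rfloor,\qquad a'_m=a_m(\tau+2u).$$
We claim that
$$a'_{k+2y}\le e^{1/4}\rho^y a_k\qquad(y\ge0).\tag{1}$$
If $\rho=0$, then $u=0$ and this is clear. Otherwise $a'_m=\mathbb E\,a_{m+S_{2u}}$, and Lemma 1(ii) gives
$$a'_{k+2y}\le\rho^ya_k\,\mathbb E\rho^{S_{2u}/2}=\rho^ya_k\Big(1+\frac{(1-\rho)^2}{4\rho}\Big)^u,$$
which proves (1). Considering $\rho\ge1/3$ and $\rho<1/3$ separately also gives
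$$(1-\rho)^{-2}\le3(u+1).\tag{2}$$

Let $N=\sum_{t=0}^{\tau+2u}P^t$ and $R=\sum_{t=0}^uP^{2t}(i,i)$. Then $\mathbb P(T_{ij}\le\tau)\le N(i,j)$. Counting the visits to $i$ from time $T_{ji}$ onward gives $R\,\mathbb P(T_{ji}\le\tau)\le N(j,i)$. It thus suffices to prove
$$\sum_{j\in B}N(i,j)N(j,i)\le106\,a_k^2R.\tag{3}$$

*Chebyshev expansion.* The matrix $Q(i,j)=\sqrt{\pi_i/\pi_j}\,p_{ij}$ is symmetric, with spectrum in $[-1,1]$. Let $\omega$ be its spectral measure at $i$, so that $Q^t(i,i)=\int x^t\,d\omega(x)$. Define the Chebyshev polynomials by $C_m(\cos\theta)=\cos m\theta$.

Since $(\cos\theta)^t=\mathbb E\cos(S_t\theta)$, we have
$$\sum_{t=0}^{\tau+2u}x^t=a'_0+2\sum_{m\ge1}a'_mC_m(x).$$
A polynomial in $Q$ of degree less than $k$ has zero $(i,j)$ entry for $j\in B$. Hence, with $\phi=2\sum_{m\ge k}a'_mC_m$,
$$\sum_{j\in B}N(i,j)N(j,i)=\sum_{j\in B}\big(\phi(Q)(i,j)\big)^2\le\int\phi^2\,d\omega.\tag{4}$$

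*Pointwise bound.* Let $x=\cos\theta$ with $\theta\in[0,\pi]$. Monotonicity of $a'_m$ and (1) give
$$|\phi(x)|\le4\sum_{y\ge0}a'_{k+2y}\le \frac{4e^{1/4}a_k}{1-\rho}.$$
By (2), this implies $\phi(x)^2/(u+1)\le48\sqrt e\,a_k^2$.

Sums of consecutive terms $\cos m\theta$ are at most $1/\sin(\theta/2)$ in absolute value. Summation by parts therefore gives $|\phi(x)|\sin(\theta/2)\le2a'_k$. As $1-x^2\le4\sin^2(\theta/2)$, we get $\phi(x)^2(1-x^2)\le16\sqrt e\,a_k^2$.

Adding the two estimates yields
$$\phi(x)^2\le\frac{64\sqrt e\,a_k^2}{(u+1)^{-1}+1-x^2}\le106\,a_k^2\sum_{t=0}^ux^{2t}.$$
The last step uses $(1-y)^{u+1}\le1/(1+(u+1)y)$ with $y=1-x^2$. Integrating against $\omega$ and using (4) proves (3). ∎

The *eccentricity* $\operatorname{ecc}(v)$ is the largest distance from $v$ to another node. Let $M_k$ be the number of nodes of eccentricity at least $k$.

**Corollary 5 (Upper bound in trees).** *On a tree, for $1\le k\le D\le\tau$,*
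$$\mathbb V(\tau)\le15\,a_k(\tau)/\sqrt{M_k}.$$

*Proof.* Fix a longest path. In a tree, the eccentricity of each node is its distance to one of the two ends of this path. So one end $i$ has at least $M_k/2$ nodes at distance at least $k$. Theorem 4, applied to an optimal strategy, gives $\mathbb V(\tau)^2M_k/2\le106\,a_k^2$. ∎

### B. The price in complete graphs

**Theorem 6 (Price of the complete graph).** *The complete graph $K_n$ with self-loops satisfies*
$$\frac e{e-1}-O(n^{-1/3})\le\mathcal L^*(K_n)\le\frac e{e-1}.$$
*The uniform random walk achieves the upper bound.*

*Proof.* The upper bound is the guarantee of [1]. The uniform walk has $\mu_P(\tau)=1-(1-1/n)^\tau\ge(1-1/e)\min\{1,\tau/n\}$, while $\mathbb V(\tau)\le\min\{1,\tau/n\}$.

For the lower bound, we may assume $\mathcal L(P)\le2$. Since $\mathbb V(1)=1/n$, every entry of $P$ is at least $1/(2n)$. The chain can therefore be run by tossing a fair coin before each step, and jumping to a uniform node on heads.

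Start it at a uniform node. The heads cut the trajectory into independent, identically distributed blocks, with geometric lengths of mean $2$. Some node $j$ belongs to a given block with probability at most $2/n$.

Let $K=\lceil n/2+n^{2/3}\rceil$. The first $K$ blocks avoid $j$ with probability at least $(1-2/n)^K=1/e-O(n^{-1/3})$. By Chebyshev's inequality, their total length is at least $n$ with probability $1-O(n^{-1/3})$. Thus
$$\mu_P(n-1)\le1-1/e+O(n^{-1/3}).$$

A robot that knows $\tau=n-1$ can follow a Hamiltonian cycle, skipping the next node with probability $p=n^{-1/2}$ at each step. It jumps over a given target on the first pass with probability at most $p$. It finishes that pass within $n-1$ steps unless no skip occurs. Hence
$$\mathbb V(n-1)\ge1-p-(1-p)^{n-1}=1-O(n^{-1/2}),$$
and the claim follows. ∎

## V. The price in trees and rings

### A. One strategy for all durations in trees

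Let $\mathcal G$ be a tree and let $r=\lceil D/2\rceil$. We split the tree into two rooted *halves*. If $D$ is odd, delete the central edge and root the two components at its endpoints. If $D$ is even, divide the branches at the central node into two nonempty groups, and let that node be the root of both halves. In either case, a node at depth $d$ has eccentricity $r+d$.

Give node $v$ the weight
$$w(v)=M_{\operatorname{ecc}(v)}^{-1/2}.$$
If the nodes are listed by decreasing eccentricity, the $k$-th has weight at most $k^{-1/2}$. Therefore
$$\sum_vw(v)\le2\sqrt n.\tag{5}$$

Within a half, let $W(v)$ be the total weight of $v$ and its descendants. To *descend* from $v$ means to move to a child $c$ chosen with probability $W(c)/(W(v)-w(v))$. The strategy $P^\circ$ is as follows.

- At a leaf, move to its neighbor.
- At any other node that is not a root, move to the parent or descend, each with probability $1/2$.
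- At a root with $D$ odd, cross the central edge or descend, each with probability $1/2$.
- At the root with $D$ even, choose a half uniformly and descend in it.

It can be computed with $O(n)$ arithmetic operations and square roots.

**Theorem 7 (Guarantee in trees).** *On every tree with $n\ge3$ nodes and for every $\tau\ge D$,*
$$\mu_{P^\circ}(\tau)\ge\frac{\mathbb V(\tau)}{152\sqrt n}.$$

*Proof.* By Lemma 3(ii), it suffices to consider distinct leaves $i$ and $j$. Let $o$ be the root of the half containing $j$, let $d$ be the depth of $j$, and put $m=r+d$. Note that $2d\le m\le D\le\tau$.

We first compare the robot with a walk on $\mathbb Z$. We then estimate two moments of the number of visits to $j$, and finally apply Corollary 5.

*Comparison with a walk on the integers.* Attach an infinite ray to each leaf. At the former leaves and on the rays, move to the parent or to the only child, each with probability $1/2$. Erasing the excursions into the rays recovers $P^\circ$, so this extension can only delay the hitting of $j$.

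Define the *height* of a node as its distance from $o$, with a plus sign on the extended half containing $j$ and a minus sign elsewhere. The height of the extended chain is a simple symmetric random walk. Given all the heights, the choices among children are made independently, with the probabilities above.

The node $i$ is within distance $r$ of $o$. So the time to reach $o$ from $i$ is stochastically at most the time to reach $o$ from height $-r$. Start the extended chain at a node of height $-r$, and let $Z$ count its visits to $j$ up to time $\tau$. These visits all come after a visit to $o$. Hence, by Cauchy–Schwarz,
$$\mathbb P(T_{ij}\le\tau)\ge\mathbb P(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}.\tag{6}$$

*Two moments.* Let $j=j_0,j_1,\dots,j_d=o$ be the path from $j$ to the root. Let $f_x$ be the probability that $d-x$ successive descents from $o$ lead to $j_x$. Set $f_x=1$ for $x\ge d$.

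At a time when the height is $d$, the position is determined by the most recent upward crossing of each level between $0$ and $d$. Conditionally on the heights, the position is then $j$ with probability $f_0$. Consequently
$$\mathbb P(X_t=j)=f_0\,\mathbb P(S_t=m),\qquad\mathbb EZ=f_0a_m .$$

Now suppose the chain starts at $j$ and is again at height $d$ at time $u$, having reached minimum height $d-x$. Only the last $\min\{x,d\}$ descents have been redrawn, so it is at $j$ with conditional probability $f_0/f_x$. The Markov property gives
$$\mathbb EZ^2\le2f_0^2\sum_{x\ge0}\frac1{f_x}\sum_{t+u\le\tau}\mathbb P(S_t=m)\,\mathbb P\Big(S_u=0,\ \min_{s\le u}S_s=-x\Big).$$

Put $x_0=\lceil m/2\rceil\ge d$. For $x<x_0$, Lemma 1(iii) bounds the inner sum by $2a_{m+2x}$. For $x\ge x_0$, we have $f_x=1$. By the reflection principle, these terms add up to
$$\sum_{t+u\le\tau}\mathbb P(S_t=m)\,\mathbb P(S_u=2x_0)\le a_ma_{2x_0}\le a_m^2 .$$
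Together with Lemma 1(ii), this yields
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le2+4\sum_{x<x_0}\frac{a_{m+2x}}{f_xa_m^2}\le2+4\sum_{x<x_0}\frac1{f_x\,a_{m-2x}} .\tag{7}$$

*Comparison with the value.* For $0\le x<x_0$ we have $1\le m-2x\le D$. Apply Corollary 5 to each term of (7). By (6) and $\mathbb V(\tau)\le1$,
$$\frac{\mathbb V(\tau)}{\mathbb P(T_{ij}\le\tau)}\le2+60\sum_{x<x_0}\frac{M_{m-2x}^{-1/2}}{f_x}.\tag{8}$$

For $d\le x<x_0$, we have $m-2x\le r$, so $M_{m-2x}=n$ and $f_x=1$. Since $x_0\le n/2$, these terms sum to at most $\sqrt n/2$.

For $x<d$, we have $\operatorname{ecc}(j_x)=m-x\ge m-2x$, so $M_{m-2x}^{-1/2}\le w(j_x)$. The rule for descending gives
$$\frac{W(j_{x+1})}{f_{x+1}}=\frac{W(j_x)}{f_x}+\frac{w(j_{x+1})}{f_{x+1}} .$$
Since $W(j_0)=w(j_0)$, telescoping and (5) give
$$\sum_{x=0}^d\frac{w(j_x)}{f_x}=W(o)\le2\sqrt n.$$
The right side of (8) is therefore at most $2+150\sqrt n\le152\sqrt n$. ∎

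### B. Lower bound in trees

The exponent $1/2$ cannot be improved. The example is a corridor with many side rooms along it.

**Theorem 8 (Trees with a large price).** *There is a constant $c>0$ such that, for every sufficiently large $n$, some tree with $n$ nodes has price at least $c\sqrt n/\log n$.*

*Proof.* Let $s=\lfloor\sqrt n/4\rfloor\ge3$. Take a path $v_1,\dots,v_s$, called the *spine*. Attach the other $n-s$ nodes to it as leaves, at least $n/(2s)$ at each spine node. Then $D=s+1$.

We bound the value from below at two durations, using Lemma 3(ii), and then show that no strategy does well at both.

*A short attack.* From a spine node, enter each adjacent leaf with probability $n^{-2}$, and divide the remaining probability equally among the adjacent spine nodes. From a leaf, return to the spine. Considering only shortest paths gives
$$\mathbb V(D)\ge\Big(\frac{1-1/n}2\Big)^{s-1}n^{-2}\ge2^{-s}n^{-2}.\tag{9}$$

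*A long attack.* Use the random walk with conductance $1$ on spine edges and $s/n$ on the other edges. The total conductance is at most $2s$. The mean commute time between two nodes equals twice the total conductance times their effective resistance [16].

Let $v$ be the neighbor of the target leaf $j$. The mean time to reach $v$ from a spine node is at most $4s^2\le n/4$. So from any leaf, the robot reaches $v$ within $1+n/2$ steps with probability at least $1/2$.

Also $\mathbb ET_{vj}\le4n$, so $\mathbb P(T_{vj}\le8n)\ge1/2$. Split these $8n$ steps into eight windows of length $n$. Every route to $j$ passes through $v$, so the first visit to $j$ falls in a given window with probability at most $\mathbb P(T_{vj}\le n)$. Hence $\mathbb P(T_{vj}\le n)\ge1/16$, and
$$\mathbb V(2n-3)\ge1/32.\tag{10}$$

*The conflict.* Suppose $\mathcal L(P)\le\lambda$. By Lemma 3(i) and (ii), we may assume that $P$ has no self-loops. By Lemma 3(iii) and (10), every leaf $j$ has $\pi_j\ge1/(64\lambda n)$.

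Let $\ell_x$ be the probability of stepping from $v_x$ to a leaf. By stationarity, $\pi_{v_x}\ell_x$ is the stationary mass of the leaves at $v_x$, which is at least $1/(128\lambda s)$. Since $\sum_x\pi_{v_x}\le1$, Cauchy–Schwarz gives
$$\sum_{x=2}^{s-1}\ell_x\ge\frac{(s-2)^2}{128\lambda s}.$$

Take a leaf at $v_1$ and a leaf at $v_s$. Within $D$ steps, each can be reached from the other only along the shortest path. Multiplying the two probabilities,
$$\mu_P(D)^2\le\prod_{x=2}^{s-1}p_{v_xv_{x+1}}\,p_{v_xv_{x-1}}\le\prod_{x=2}^{s-1}\Big(\frac{1-\ell_x}2\Big)^2 .$$
Thus $\mu_P(D)\le2^{2-s}\exp\big(-(s-2)^2/(128\lambda s)\big)$. Comparing with (9) gives
$$\lambda\log(4\lambda n^2)\ge\frac{(s-2)^2}{128\,s}.$$
So either $\lambda\ge n$, or $\lambda\ge(s-2)^2/\big(128\,s\log(4n^3)\big)$. ∎

### C. The price in rings

Now let $\mathcal G$ be the ring with $n\ge4$ nodes, so $D=\lfloor n/2\rfloor$. For a strategy without self-loops, write $p_i$ and $q_i=1-p_i$ for the clockwise and counterclockwise probabilities at node $i$. Call the strategy *regular* if $p_i,q_i\ge1/(2n)$ for all $i$. For a regular strategy, define
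$$b=\frac1{2n}\sum_i\log\frac{p_i}{q_i},\qquad\nu(\tau)=\min_{i\ne j}\mathbb P(T_{ij}\le\tau).$$
We call $b$ the *bias*. After a reflection of the ring, we may assume $b\ge0$. The following lemma is proved in Appendix B.

**Lemma 9 (Hitting bounds in rings).** *Consider a regular strategy with bias $b\ge0$, and let $\tau\ge1$.*

*(i) If $0<y<1$ and $b<\gamma_+,\gamma_-\le\log n$, then*
$$\nu(\tau)\preceq(\cosh b)^{-\tau}\max\Big\{(\cosh\gamma_+)^\tau e^{-yn(\gamma_+-b)},\ (\cosh\gamma_-)^\tau e^{-(1-y)n(\gamma_-+b)}\Big\}.$$

*(ii) $\nu(\tau)\le e^{-2b(n-1-\tau)}$.*

*(iii) $\nu(D)\le(1+e^{2b})^{-(n-1-D)}$.*

**Theorem 10 (Price of the ring).** *Let $P_{\rm rw}$ be the simple random walk on the ring $\mathcal G$ with $n\ge4$ nodes. Then*
$$(27/16)^{n/4}\preceq\mathcal L^*(\mathcal G)\le\mathcal L(P_{\rm rw})\preceq(27/16)^{n/4}.$$

*Proof.* For $0\le v\le1$, let
$$J(v)=\tfrac{1+v}2\log(1+v)+\tfrac{1-v}2\log(1-v)=\sup_\gamma\,(\gamma v-\log\cosh\gamma).$$
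For $v<1$ the supremum is attained at $\gamma=\operatorname{artanh}v$. Put
$$\kappa=J(1/2)=\tfrac14\log\tfrac{27}{16}=0.1308\ldots,\qquad\Phi(\tau)=\tau J(D/\tau).$$

Given an irreducible $P$, delete its self-loops and then mix the result with $P_{\rm rw}$, giving $P_{\rm rw}$ weight $1/n$. The outcome is regular. By Lemma 3(i) and $(1-1/n)^n\ge1/4$, it satisfies
$$\mu_P(\tau)\le4\nu(\tau)\qquad(\tau\le n).\tag{11}$$
Below, $b$ and $\nu$ refer to this regular strategy.

*A large bias fails against short attacks.* Suppose $b>1/4$. The walk $P_{\rm rw}$ shows that $\mathbb V(D)\ge2^{-D}$. By (11) and Lemma 9(iii),
$$\mathcal L(P)\succeq\Big(\frac{1+\sqrt e}2\Big)^{n/2}\ge e^{\kappa n},$$
because $(1+\sqrt e)/2>1.32>e^{2\kappa}$.

*A small bias fails against long attacks.* Suppose $b\le1/4$. Since $J(3/4)-J(1/4)>1/4$, there is $\delta\in[0,1/4]$ with $J(\frac12+\delta)-J(\frac12-\delta)=b$.

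Apply Lemma 9(i) with $\tau=n$, $y=\frac12+\delta$ and $\gamma_\pm=\operatorname{artanh}(\frac12\pm\delta)$. These values of $\gamma_\pm$ lie in $(1/4,1)$. By the choice of $\delta$, the two terms in the maximum coincide. We obtain $\nu(n)\preceq e^{-n\Lambda}$, where
$$\Lambda=\tfrac12\big[J(\tfrac12+\delta)+J(\tfrac12-\delta)\big]-b\delta+\log\cosh b .$$
The function $J''(v)=1/(1-v^2)$ is convex, and $J''(1/2)=4/3$. Also $\log\cosh b\ge b^2/2-b^4/12\ge\frac38b^2$. Hence
$$\Lambda\ge\kappa+\tfrac23\delta^2-b\delta+\tfrac38b^2=\kappa+\tfrac23\big(\delta-\tfrac34b\big)^2\ge\kappa .$$
So $\mu_P(n-1)\le\mu_P(n)\preceq e^{-\kappa n}$.

On the other hand, consider the strategy with $q_i=1/n$ for all $i$. It reaches any other node within $n-1$ steps with probability at least $1/e$. It returns to its starting node in two steps with probability at least $1/(2n)$. Thus $\mathbb V(n-1)\ge1/(2n)$, and again $\mathcal L(P)\succeq e^{\kappa n}$. This proves the lower bound on the price.

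*Loss of the simple random walk.* Under $P_{\rm rw}$, each $T_{ij}$ is stochastically at most the time that $(S_t)$ needs to reach $D$. For $i=j$ this uses $D\ge2$. Stirling's formula therefore gives
$$\mu_{P_{\rm rw}}(\tau)\ge\mathbb P(S_\tau\ge D)\succeq e^{-\Phi(\tau)}\qquad(D\le\tau\le n).$$
As $\Phi(n)\le\kappa n$ and $\mathbb V\le1$, this settles all $\tau\ge n$. By (11), it remains to show that every regular strategy satisfies
$$\nu(\tau)\preceq e^{\kappa n-\Phi(\tau)}\qquad(D\le\tau\le n).\tag{12}$$

If $b\le1/4$, apply Lemma 9(i) with $y=1/2$. Take $\gamma_\pm=\operatorname{artanh}(D/\tau)$ when $\tau>D$, and $\gamma_\pm=\log n$ when $\tau=D$. These values lie in $[1/3,\log n]$. The lemma gives $\nu(\tau)\preceq e^{nb/2-\Phi(\tau)}$, and $b/2\le1/8<\kappa$.

If $b>1/4$, Lemma 9(ii) gives $\nu(\tau)\preceq e^{-(n-\tau)/2}$. The function $\Phi$ is convex, with $\Phi(D)\le\frac n2\log2$ and $\Phi(n)\le\kappa n$. Since $n-D\ge n/2$,
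$$\Phi(\tau)\le\kappa n+(n-\tau)(\log2-2\kappa)\le\kappa n+(n-\tau)/2 .$$
This proves (12) in both cases. ∎

## VI. Conclusion

The cost of not knowing the attack duration depends strongly on the graph. It is nothing on stars, tends to $e/(e-1)$ on complete graphs, and is exponential on rings. On trees, one explicit chain loses at most a factor of order $\sqrt n$. Our two bounds on the worst price among trees differ by a factor of order $\log n$, and we have not closed this gap. It also remains open which other families of graphs, such as grids, have a polynomial price.

## Appendix A. Proof of Lemma 1

(i) The monotonicity statements follow from the definition, since $S_{\tau+1}=\tau+1$ has positive probability. For $m\ge0$, sum the identity
$$\mathbb E(S_{t+1}-m)^+-\mathbb E(S_t-m)^+=\tfrac12\mathbb P(S_t=m)$$
over $t=0,\dots,\tau$.

(ii) Write $S_{\tau+1}=2H-\tau-1$, with $H$ binomial. Then
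$$a_{m+2y}=2\sum_h\mathbb P(H=h)\,\big(2(h-y)-\tau-1-m\big)^+ .$$
As a sequence in $y$, this is a convolution of two nonnegative log-concave sequences, each supported on an interval. Such a convolution is log-concave and supported on an interval, and both inequalities follow.

(iii) By the reflection principle,
$$\mathbb P\Big(S_u=0,\ \min_{s\le u}S_s=-x\Big)=\mathbb P(S_u=2x)-\mathbb P(S_u=2x+2).$$
For $0<\xi<1$, $z=2\xi/(1+\xi^2)$ and $m\ge0$, the generating function of the walk is
$$G_m=\sum_{t\ge0}z^t\,\mathbb P(S_t=m)=\frac{1+\xi^2}{1-\xi^2}\,\xi^m .$$
Hence $G_m(G_{2x}-G_{2x+2})=G_{m+2x}+G_{m+2x+2}$. Summing the coefficients of $z^0,\dots,z^\tau$ gives the claim. ∎

## Appendix B. Proof of Lemma 9

Lift the strategy to a chain on $\mathbb Z$ with $n$-periodic transition probabilities. For $\gamma>b$, put $z=\cosh b/\cosh\gamma<1$. For the lifted chain, let
$$\varphi_i=\mathbb E\,z^{T_{i,i+1}},\qquad\psi_i=\mathbb E\,z^{T_{i+1,i}},$$
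where $z^\infty=0$. We first show that
$$\prod_{i=1}^n\varphi_i\le e^{-n(\gamma-b)},\qquad\prod_{i=1}^n\psi_i\le e^{-n(\gamma+b)}.\tag{13}$$

Conditioning on the first step gives $\varphi_i=z(p_i+q_i\varphi_{i-1}\varphi_i)$. Therefore $zp_i\le\varphi_i<z$ and
$$\frac{p_i}{q_i}=\frac{\varphi_i(1-z\varphi_{i-1})}{z-\varphi_i}.$$
Taking logarithms and averaging over a period gives $2b=\frac1n\sum_iF(\log\varphi_i)$, where
$$F(t)=t+\log\frac{1-ze^t}{z-e^t}=t-\log z+\sum_{k\ge1}\frac{z^{-k}-z^k}{k}\,e^{kt}\qquad(t<\log z).$$

The series shows that $F$ is convex and increasing. Direct substitution gives $b-\gamma<\log z$ and $F(b-\gamma)=2b$. Jensen's inequality now yields $\frac1n\sum_i\log\varphi_i\le b-\gamma$. The same argument in the opposite direction, with $-b$ in place of $b$, completes (13).

*Part (i).* Use $\gamma_+$ to define $z_+$ and $\varphi_i$, and use $\gamma_-$ to define $z_-$ and $\psi_i$. View the ring as a continuous circle. Define measures $A_+$ and $A_-$ by spreading the masses $-\log\varphi_i$ and $-\log\psi_i$, respectively, uniformly over the edge from $i$ to $i+1$. Since $z_\pm\ge1/n$ and the strategy is regular, each edge has mass at most $\log(2n^2)$.

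Draw a point from the normalized measure $A_+$. Take the clockwise arc that starts there and carries a fraction $y$ of $A_+$. Every point of the circle lies in this arc with probability $y$. So for some such arc, the complement carries at least a fraction $1-y$ of $A_-$.

Move each endpoint by at most two edges to obtain an arc from a node $i$ to a different node $j$. This changes the masses by $O(\log n)$. To hit $j$ from $i$, the lifted chain must cross the arc clockwise or its complement counterclockwise. The strong Markov property and Markov's inequality give
$$\mathbb P(T_{ij}\le\tau)\le z_+^{-\tau}e^{-A_+(\text{arc})}+z_-^{-\tau}e^{-A_-(\text{complement})}.$$
Part (i) now follows from (13).

*Part (ii).* We may assume $k=n-1-\tau\ge1$. The node $k$ steps counterclockwise from the robot is $\tau+1$ steps away clockwise, so it can be reached in time only counterclockwise. By (13) and averaging, some $k$ consecutive edges have $\prod\psi_i\le e^{-k(\gamma+b)}$. Thus $\nu(\tau)\le z^{-\tau}e^{-k(\gamma+b)}$. Letting $\gamma\downarrow b$ gives the claim.

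*Part (iii).* Let $k=n-1-D\in\{D-1,D\}$. There are no self-loops, so the node $k$ steps counterclockwise can be reached within $D$ steps only along the direct path. Averaging over the starting node gives
$$\log\nu(D)\le\frac kn\sum_i\log q_i.$$
Finally, $\log q_i=-\log(1+p_i/q_i)$ is a concave function of $\log(p_i/q_i)$. Its average is therefore at most $-\log(1+e^{2b})$. ∎
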